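# Gradient Boosting Outperforms Gaussian Process Inference on Sparse Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples gradient boosting with randomized oblivious trees needs to learn a sparse function of $d$ binary features. With strong split noise, boosting needs about $d^k$ samples for an interaction of order $k$, as a Gaussian process does. Once the noise drops below $1/\log d$, boosting learns its kernel. The exponent then counts the splits that a tree must guess before the residuals reveal the others. We find this exponent exactly for a class of targets that includes homogeneous polynomials and sums of nested monomials. For every sparse target, we also find the required number of trees up to a logarithm. In particular, boosting learns from $\widetilde O(d^2)$ samples a function for which Gaussian processes need $d^k$ samples, where $k$ is any fixed integer.

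## 1 Introduction

Gradient boosting (Friedman, 2001) builds a model by fitting small decision trees to the current residuals, one after another. It is a standard method for tabular data, where many features are irrelevant. Ustimenko et al. (2023) studied a version with oblivious trees, Gumbel noise of strength $\beta$ on the split scores, and model shrinkage $\lambda$. For sufficiently large $\beta$, they related its output to the posterior mean of a Gaussian process whose kernel ignores the labels. They left generalization open.

Such a Gaussian process cannot exploit sparsity: it needs order $d^k$ samples to learn one interaction of order $k$ among $d$ features. This paper asks when boosting does better, and by how much. For sparse functions on the Boolean cube, we show the following.

- Boosting has the Gaussian process exponent when $\beta\gg1/\log d$, and a strictly smaller one when $\beta\ll1/\log d$. Further transitions can occur at $\beta\approx d^{-2},d^{-4},\dots$. We bound the exponent from both sides for every sparse target, and the bounds coincide for a broad class (Theorems 4.3 and 4.4, Corollary 4.5).
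- For every sparse target, the required number of trees is $d^{\kappa}$ up to a logarithm. Here $\kappa$ is a percolation parameter of the Fourier support (Theorem 4.6).
- Shrinkage can beat early stopping by an arbitrarily large power of $d$ (Proposition 5.1). It keeps a trace of the terms already learned in the residuals, and this trace guides later trees.

We analyze Algorithms 1 and 2 of Ustimenko et al. (2023) without modification. Trees are grown from the top down, and every split and leaf value is computed from the same sample. The lower bounds also cover runs that continue until the training labels are memorized. The main restrictions are the uniform binary design, a depth at least as large as the number of relevant features, and split noise above the statistical error of the scores. The purely greedy case $\beta=0$ is not covered.

## 2 Background

Let $x_1,\dots,x_N$ be independent and uniform on $\{\pm1\}^d$, and let $y_i=f^\star(x_i)+\xi_i$. The $\xi_i$ are i.i.d., centered, sub-Gaussian and independent of the features. They may be zero. Writing $\chi_A(x)=\prod_{j\in A}x^{(j)}$, we assume
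$$f^\star=\sum_{S\in\mathcal S}a_S\chi_S,\qquad a_S\ne0,$$
where $\mathcal S$ is a family of nonempty subsets of $[s]=\{1,\dots,s\}$. We put $a_A=0$ for $A\notin\mathcal S$. The features in $[s]$ are called *relevant*, and the algorithm does not know them.

The target, the noise distribution and the tree depth $m\ge s$ are fixed while $d\to\infty$. All other parameters may depend on $d$. An estimator $f$ *learns* $f^\star$ if $\|f-f^\star\|_{L_2}\to0$ in probability.

### 2.1 Learning sparse functions

The *merged staircase property* (Abbe et al., 2022) says that $\mathcal S$ can be ordered so that each set brings in at most one new feature. Tan et al. (2024) showed that CART learns generic functions with this property from $O(\log d)$ samples. Without it, CART and random forests need $e^{\Omega(d)}$ samples. For neural networks, Abbe et al. (2023) proposed the *leap* as the parameter governing polynomial sample complexity. It is the largest number of new features per step in the best ordering. Boosting turns out to be governed by different parameters.

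### 2.2 Gaussian process inference

The posterior mean of a centered Gaussian process with kernel $\mathcal K$ lies in $V=\operatorname{span}\{\mathcal K(\cdot,x_i)\}_{i\le N}$. The following dimension argument is standard (Kamath et al., 2020; Abbe et al., 2022).

**Lemma 2.1.** *Let $\mathcal K$ depend on the training features only, and place the relevant features uniformly at random. If $N=o(d^{|S|})$ for some $S\in\mathcal S$, then no estimator in $V$ learns $f^\star$.*

Indeed, the expected squared norm of the projection of $\chi_S$ onto $V$ is at most $N/\binom d{|S|}$. Hence, in probability, elements of $V$ with bounded norm have a vanishing coefficient at $S$.

## 3 Evolution of GBDT in the Fourier basis

### 3.1 Preliminaries

We equip $\mathbb R^N$ with the product $\langle u,v\rangle=\frac1N\sum_iu_iv_i$ and the corresponding norm $\|\cdot\|$. A function is identified with its vector of training values. All sets of features below have at most $m$ elements.

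With binary features, an oblivious tree is a set $\nu\subset[d]$. Averaging within its leaves is the orthogonal projection $\Pi_\nu$ onto $\operatorname{span}\{\chi_A:A\subset\nu\}$. The score of $\nu$ for residuals $r$ is $D(\nu,r)=\|\Pi_\nu r\|^2$.

### 3.2 GBDT algorithm under consideration

**SampleTree.** Start with $\nu=\emptyset$. Then, $m$ times, add a feature $j\notin\nu$ with probability proportional to $\exp(D(\nu\cup\{j\},r)/\beta)$. This is the same as maximizing the score perturbed by $\mathrm{Gumbel}(0,\beta)$ noise.

**TrainGBDT.** Put $f_0=0$ and $\mu=\lambda/N$. At iteration $t<T$, sample $\nu_t$ for the residuals $r_t=y-f_t$. Let $\phi_t$ be the tree whose leaf values are the mean residuals, and set
$$f_{t+1}=(1-\epsilon\mu)f_t+\epsilon\phi_t.$$

Thus
$$r_{t+1}=(1-\epsilon\mu)r_t+\epsilon\mu y-\epsilon\Pi_{\nu_t}r_t.\tag{1}$$
We write $\theta_t(A)$ for the Fourier coefficients of $f_t$ on the whole cube, and $\rho_t(A)=\langle\chi_A,r_t\rangle$. Except in Theorem 4.6, we work in the following regime.

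**Assumption 3.1.** For a non-integer $\alpha>0$ and some $\eta>0$,
$$N=d^{\alpha+o(1)},\qquad \epsilon+\tfrac1N\le\min\{\beta,1\}^2d^{-\eta},\qquad0\le\lambda\le N,\qquad\log T\le d^{o(1)}.$$

Every hypothesis in the paper becomes weaker when $\eta$ decreases, so we take $\eta<\alpha-\lfloor\alpha\rfloor$.

### 3.3 Kernel structure

Let $p_t$ be the conditional law of $\nu_t$. The *greedy kernel* of Ustimenko et al. (2023) acts on the training set as $K_t=\sum_\nu p_t(\nu)\Pi_\nu$. We compare it with a kernel that is symmetric in the irrelevant features but still depends on the labels.

**Definition 3.2.** Let $\bar p_t$ be the law of SampleTree when the score of each $\nu$ is replaced by $D(\nu\cap[s],r_t)$. Put
$$q_t(A)=\bar p_t\{\nu:A\subset\nu\},\qquad\bar K_t=\sum_Aq_t(A)\,\chi_A\langle\chi_A,\cdot\rangle.$$
For $g\in\mathbb R^N$, define $v_t[g]$ by the linear recursion
$$v_0=g,\qquad v_{t+1}=(1-\epsilon\mu)v_t+\epsilon\mu g-\epsilon\bar K_tv_t.\tag{2}$$
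Finally, set $\sigma_t(S)=\langle\chi_S,v_t[\chi_S]\rangle$.

The next theorem reduces boosting to $|\mathcal S|$ scalar recursions. Put
$$\gamma=N^{-1/2}d^{\eta/10},\qquad\zeta=\min\{\beta,1\}d^{-\eta/4}.$$

**Theorem 3.3.** *Under Assumption 3.1, with probability tending to one, the following hold uniformly over $t\le T$, trees $\nu$ and sets $A$:*
$$\|r_t-v_t[y]\|\le\zeta,\qquad p_t(\nu)=(1+o(1))\bar p_t(\nu),\qquad|\rho_t(A)-a_A\sigma_t(A)|\le2\zeta.\tag{3}$$
*Moreover, for $S\in\mathcal S$ we have $\sigma_0(S)=1$, $|\sigma_t(S)|\le1$ and*
$$\sigma_{t+1}(S)=\big(1-\epsilon\mu-\epsilon q_t(S)\big)\sigma_t(S)+\epsilon\mu+O(\epsilon\gamma^2).\tag{4}$$

The difficulty is that the weights $q_t$ depend on the data through a nonlinear process that is not known to be stable. In Appendix C we therefore control (2) for *all* symmetric weight sequences at once. Appendix D completes the proof.

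### 3.4 Distribution of trees

Put $z_t(A)=\rho_t(A)^2/\beta$ for $A\in\mathcal S$. A *route* is a sequence $(j_1,\dots,j_l)$ of distinct relevant features. Its *weight* is
$$\prod_{i=1}^l\min\Big\{1,\ \frac1d\exp\Big(\sum_{A\in\mathcal S:\ j_i\in A\subset\{j_1,\dots,j_i\}}z_t(A)\Big)\Big\}.$$

**Lemma 3.4.** *On the event of Theorem 3.3, for every $S\subset[s]$, the probability $q_t(S)$ is within constant factors of the largest weight of a route containing $S$.*

So a split costs a factor $1/d$, unless it completes a term that is still visible in the residuals. See Appendix E for the proof.

## 4 Sample complexity

### 4.1 Ladders

**Definition 4.1.** A *ladder* to $S$ is a sequence of nonempty sets $A_1,\dots,A_l=S$. Its *climbing cost* is
$$\sum_{i<l}\big(|A_{i+1}\setminus A_i|-1\big)_+,$$
and its *total cost* is the climbing cost plus $|A_1|-1$. For an integer $h\ge0$, let $\kappa_h(S)$ be the least total cost of a ladder to $S$ with sets in $\mathcal S$ and climbing cost at most $h$. Define $\bar\kappa_h(S)$ in the same way, allowing unions of members of $\mathcal S$. The target is *regular* if $\kappa_h(S)=\bar\kappa_h(S)$ for all $h$ and all $S\in\mathcal S$.

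A target is regular if $\mathcal S$ is closed under unions, as it is for nested monomials. It is regular if all its terms have the same degree $k$, since both exponents are then $k-1$. A sum of regular targets on disjoint blocks of features is regular as well. To see this, intersect a ladder with the block containing $S$ and discard everything up to the last empty set. Neither cost increases.

**Definition 4.2.** A set $P$ *forces* a feature $j\notin P$ if $j\in A\subset P\cup\{j\}$ for some $A\in\mathcal S$. The *forcing number* $\kappa(S)$ is the least size of a seed set from which repeatedly adding forced features produces a superset of $S$. We put $\kappa=\max_{S\in\mathcal S}\kappa(S)$.

Moving along a ladder and seeding all but one of the missing features of each set shows that
$$\kappa(S)\le\bar\kappa_h(S)\le\kappa_h(S)\le|S|-1.$$
The merged staircase property is the case $\kappa=0$.

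### 4.2 Number of samples

Put $H=\min\{N,\ N/\lambda,\ \epsilon T\}$. This is the effective duration of training, which ends through memorization, shrinkage or stopping.

**Theorem 4.3** (Terms that are not learned). *Under Assumption 3.1, let $S\in\mathcal S$. Then $\theta_T(S)\to0$ in probability in each of the following cases:*

*(a) $\beta\ge d^{-2h-2+\eta}$ and $H=o(d^{\bar\kappa_h(S)})$, for an integer $h\ge0$;*

*(b) $\beta\log d\to\infty$ and $H\le d^{|S|-\eta}$.*

Taking $h$ large shows that, under Assumption 3.1, no sparse target is learned when $\alpha<\kappa$.

**Theorem 4.4** (Terms that are learned). *Under Assumption 3.1, let $\lambda\ge d^\eta$ and $\epsilon T\ge N/\lambda$. Then $\sum_{A\notin\mathcal S}\theta_T(A)^2\to0$ in probability. For $S\in\mathcal S$, we have $\theta_T(S)\to a_S$ in probability in each of the following cases:*

*(a) $\beta d^{2h}\log d\to0$ and $d^{\kappa_h(S)}=o(N/\lambda)$, for an integer $h\ge0$;*

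*(b) $d^{|S|}=o(N/\lambda)$.*

The proofs are in Appendices F and G. Together, the two theorems give the main result.

**Corollary 4.5** (Exact learning curves). *Let $f^\star$ be regular, and let $N=d^{\alpha+o(1)}$ with $\alpha>0$ non-integer. Suppose that, for some $\eta>0$ and an integer $h\ge0$,*
$$\beta\ge N^{-1/2}d^\eta,\qquad d^{-2h-2+\eta}\le\beta=o(d^{-2h}/\log d).$$
*Then some choice of $(\epsilon,\lambda,T)$ satisfying Assumption 3.1 learns $f^\star$ if and only if*
$$\alpha>\max_{S\in\mathcal S}\kappa_h(S).$$
*More precisely, take a non-integer $u\in(0,\alpha)$ and set $\lambda=Nd^{-u}$, $\epsilon=1/N$, $T=\lceil Nd^u\rceil$. Then, in probability,*
$$\Big\|f_T-\sum_{S\in\mathcal S:\ \kappa_h(S)<u}a_S\chi_S\Big\|_{L_2}\to0.$$
*If instead $\beta\log d\to\infty$, both conclusions hold for every sparse target with $|S|$ in place of $\kappa_h(S)$.*

The thresholds in $\beta$ have a simple explanation. After a climb of cost $h$, the bottom of a ladder is visited $d^h$ times more often than the top. Shrinkage that is weak enough to let the top be learned leaves a residual of at most about $d^{-h}$ at the bottom. Trees notice this residual only if $\beta\ll d^{-2h}$.

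### 4.3 Number of trees

With more data, the learning rate may be constant and no regularity is needed.

**Theorem 4.6.** *Let $f^\star$ be any sparse target, let $N\ge d^{2\kappa}\log^6d$, and fix $\epsilon\in(0,1/2]$.*

*(a) With $\mu=d^{-\kappa}/\log d$ and $\beta=\mu^2/\log^2d$, boosting learns $f^\star$ using $T=\lceil\epsilon^{-1}d^\kappa\log d\rceil$ trees.*

*(b) Let $\beta\ge(\log d)/N$ and $0\le\lambda\le N$. If $T=o(d^{\kappa(S)})$ for some $S\in\mathcal S$, then $\theta_T(S)=0$ with probability tending to one.*

See Appendix H for the proof.

## 5 Examples

**One interaction.** For $f^\star=\chi_{[k]}$, Corollary 4.5 gives the exponent $k$ when $\beta\gg1/\log d$ and $k-1$ when $\beta\ll1/\log d$. A tree must guess $k-1$ features, and the score then finds the last one.

**Leaps add up.** The function $\chi_{[2]}+\chi_{[4]}+\dots+\chi_{[2l]}$ has leap $2$ but forcing number $l$. Each tree starts from the root, so it must repeat every guess.

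**A staircase with one missing step.** For $k\ge3$, let
$$f^\star=\chi_{[1]}+\chi_{[2]}+\dots+\chi_{[k-2]}+\chi_{[k]}.\tag{5}$$
Here $\kappa_0([k])=k-1$ and $\kappa_1([k])=\kappa=1$. Under Assumption 3.1, boosting with shrinkage learns (5) for every non-integer $\alpha>4$, whatever $k$ is. Early stopping cannot do this.

**Proposition 5.1.** *Under Assumption 3.1, let $\lambda=0$ and $\alpha<k-1$. For the target (5), $\theta_T([k])\to0$ in probability, for every admissible $\beta$ and $T$.*

The proof is in Appendix I. The table collects the results for (5).

| Method | Samples | Source |
|---|---|---|
| CART, random forests | $e^{\Omega(d)}$ | Tan et al. (2024) |
| Gaussian process with a label-independent kernel | $\Omega(d^k)$ | Lemma 2.1 |
| Boosting with $\beta\gg1/\log d$ | exponent $k$ | Corollary 4.5 |
| Boosting with $\lambda=0$, under Assumption 3.1 | exponent at least $k-1$ | Proposition 5.1 |
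| Boosting with shrinkage and $\beta=d^{-2}/\log^4d$ | at most $d^2\log^6d$ | Theorem 4.6 |

## 6 Conclusion

On sparse functions, randomized gradient boosting shares the sample exponent of a Gaussian process when the split noise is well above $1/\log d$. Below this level it learns its kernel, and its sample and tree complexities are described by counting guessed splits. Three questions remain open: the exact sample exponent of irregular targets, the sample exponent for $\beta$ below $N^{-1/2}$, and the extension to dependent or continuous features.

## A Notation used in the proofs

- $C,c>0$ are constants that depend only on the fixed parameters, and $d$ is sufficiently large.
- $|\cdot|$ is the unnormalized Euclidean norm. For operators, $\|\cdot\|$ is the operator norm.
- $\mathbb E_t$ is the expectation over $\nu_t$, given the data and the earlier trees.
- $c_t$ is the vector of Fourier coefficients of $\phi_t$. Thus $\theta_T=\sum_{t<T}w_tc_t$, where $w_t=\epsilon(1-\epsilon\mu)^{T-1-t}$.
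- A *block* is a set of consecutive iterations. Its *duration* is $\epsilon$ times its size.
- $X\prec b$ means that $(\mathbb E|X|^p)^{1/p}\le b\,d^{o(1)}$ for every fixed $p$.

Bounds of the last kind may be multiplied, by Hölder's inequality. By Markov's inequality, polynomially many uniform bounds of this kind hold simultaneously with probability tending to one, up to a factor $d^c$ for any $c>0$.

## B Additional related work

Dombry and Duchamps (2022; 2026) prove large-sample limit theorems for boosting with softmax splits in fixed dimension. Zhou and Hooker (2022) and Fang et al. (2025) obtain kernel limits by assuming that tree structures do not adapt to the labels. Kanoh (2026) uses a label-independent kernel as a reference model for double descent. Ki and Guntuboyina (2026) analyze minimizers of the XGBoost objective and leave the iterative algorithm open. Syrgkanis and Zampetakis (2020) treat single trees and forests on binary features. We do not know of earlier published work giving matching polynomial sample exponents for boosted trees with adaptive splits.

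The decomposition into low and high degrees in Appendix C is due to Ghorbani et al. (2021) and Mei et al. (2022), as is the observation that high degrees act as a ridge. Lemma C.1 is a version of their estimates, proved by the decoupling argument in Vershynin (2012). Those works treat a fixed kernel, whereas Lemma C.3 allows one that changes with time and depends on the labels. The process in Definition 4.2 is hypergraph bootstrap percolation (Balogh et al., 2012).

## C Random kernel matrices

We use four standard inequalities. Here $\|X\|_p$ is the $L_p$ norm of a random variable, and $p\ge2$.

1. *Hypercontractivity* (O'Donnell, 2014). A polynomial $X$ of degree at most $m$ in uniform signs satisfies $\|X\|_p\le(p-1)^{m/2}\|X\|_2$.
2. *Burkholder's inequality.* Martingale differences satisfy $\|\sum X_i\|_p\le C_p(\sum\|X_i\|_p^2)^{1/2}$.
3. *Matrix Chernoff bound* (Tropp, 2012). Let $G$ be the average of $N$ i.i.d. positive semidefinite $M\times M$ matrices with mean $I$ and norm at most $M$. Then $\mathbb P(\|G-I\|>x)\le2Me^{-Nx^2/(3M)}$ for $0<x\le1$.
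4. *Matrix moment bound* (Chen et al., 2012, Theorem A.1). Independent positive semidefinite $N\times N$ matrices $Y_i$ satisfy
$$\Big(\mathbb E\big\|\textstyle\sum Y_i\big\|^p\Big)^{1/2p}\le\big\|\textstyle\sum\mathbb EY_i\big\|^{1/2}+C\sqrt{p+\log N}\,\big(\mathbb E\max_i\|Y_i\|^p\big)^{1/2p}.$$

A *type* $\tau$ is the family of all sets $A$ with a given intersection $A\cap[s]$ and a given number $j=|A\setminus[s]|$. There are boundedly many types, and $\tau$ has $M_\tau\asymp d^j$ members. A type and its members are *low* if $j<\alpha$, and *high* otherwise. Let $G=(\langle\chi_A,\chi_B\rangle)$ be the Gram matrix of all low sets. Define $N\times N$ matrices
$$(Q_\tau)_{ik}=\frac1{\max\{N,M_\tau\}}\sum_{A\in\tau}\chi_A(x_i)\chi_A(x_k).$$

**Lemma C.1.** *For some $c>0$, we have $\|G-I\|\prec d^{-c}$, and $\|Q_\tau-I\|\prec d^{-c}$ for high $\tau$. Consequently, $\|Q_\tau\|\prec1$ for every type.*

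*Proof.* There are $M=O(d^{\lfloor\alpha\rfloor})$ low sets. The first claim follows from inequality 3 and the deterministic bound $\|G\|\le M$. For low $\tau$, we have $\|Q_\tau\|\le\|G\|$.

Let $\tau$ be high and write $Q=Q_\tau$. Then $Q_{ii}=1$, and $Q_{ik}\prec M_\tau^{-1/2}$ for $i\ne k$ by hypercontractivity. We have $Q-I=4\,\mathbb E_JQ_{J,J^c}$, where $J\subset[N]$ is a uniformly random subset and entries outside $J\times J^c$ are set to zero.

Fix $J$ and condition on the samples outside $J$. The rows $k_i$, $i\in J$, of $Q_{J,J^c}$ are then independent, with $\mathbb Ek_ik_i^\top=Q_{J^c,J^c}/M_\tau$. Also, $\max_i|k_i|^2\prec N/M_\tau$. Apply inequality 4 conditionally to $Y_i=k_ik_i^\top$, and then integrate. For $x=(\mathbb E\|Q-I\|^{2p})^{1/2p}$, this gives
$$x\le4\sqrt{N/M_\tau}\,\big(\sqrt{1+x}+d^{o(1)}\big).$$
Since $N/M_\tau$ is polynomially small, so is $x$. ∎

A *word* is a product of matrices $Q_\tau$, possibly empty.

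**Lemma C.2.** *Let $W$ be a word of bounded length. If $g=\xi$, or $g=\chi_A$ with $A\ne B$, then $\langle\chi_B,Wg\rangle\prec N^{-1/2}$.*

*Proof.* Put $X=\chi_B^\top Wg$. If $g=\xi$, then $\mathbb EX=0$ by independence. If $g=\chi_A$, flip one feature of $A\triangle B$ in all samples. This preserves the law of the features and every $Q_\tau$, and it changes the sign of $X$. So again $\mathbb EX=0$.

Fix $i$, and let a prime mean that coordinate $i$, or row and column $i$, is set to zero. With $k_\tau=(Q_\tau e_i)'$,
$$Q_\tau=Q_\tau'+e_ik_\tau^\top+k_\tau e_i^\top+(Q_\tau)_{ii}e_ie_i^\top.$$
Expand $X$ using this identity and the corresponding decompositions of $g$ and $\chi_B$. The term $X'$ containing only primed objects does not depend on sample $i$. Every other nonzero term is a product of boundedly many factors of the forms
$$g_i,\quad\chi_B(x_i),\quad(Q_\tau)_{ii},\quad k_\tau^\top W'k_{\tau'},\quad k_\tau^\top W'g',\quad k_\tau^\top W'\chi_B',$$
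where $W'$ is a product of primed matrices.

The first four are $\prec1$, since $|k_\tau|\le\|Q_\tau\|$. Each of the last two equals $k_\tau^\top v$, where $v$ does not depend on sample $i$, $v_i=0$ and $|v|\prec\sqrt N$. This is a polynomial of degree at most $m$ in $x_i$, with conditional second moment
$$\frac{v^\top Q_\tau'v}{\max\{N,M_\tau\}}\prec1.$$
By hypercontractivity, these factors are $\prec1$ as well. Hence $X-X'\prec1$.

It follows that each increment of the Doob martingale of $X$ is $\prec1$. Burkholder's inequality gives $X\prec\sqrt N$. ∎

**Lemma C.3.** *With probability tending to one over the data, the following holds simultaneously for all sequences of nonnegative weights $q_t$ that are constant on types and satisfy $\sum_Aq_t(A)\le2^m$. For all $t$ and $A\ne B$, the solutions of (2) satisfy*
$$|\langle\chi_B,v_t[\chi_A]\rangle|\le\gamma,\qquad|\langle\chi_B,v_t[\xi]\rangle|\le\gamma.$$

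*Proof.* Let $g$ be $\chi_A$ or $\xi$. We may assume that $\|g\|\le C$ and that the two deviations in Lemma C.1 are at most $d^{-c}$, after decreasing $c$. For low types $\tau,\tau'$ and $u$ in the range of $Q_{\tau'}$, the bound on $G-I$ gives
$$\big\|Q_\tau u-\mathbb 1_{\{\tau=\tau'\}}u\big\|\le Cd^{-c}\|u\|.\tag{6}$$

Write $\bar K_t=\sum_\tau\pi_\tau Q_\tau$. The coefficients $\pi_\tau\ge0$ depend on $t$ and sum to at most $2^m$. Let $\pi_*$ be their sum over the high types. Since $\|\bar K_t\|\le2^m$ and $\epsilon(\mu+2^m)\le1$, we have $\|v_t\|\le\|g\|$.

Starting from zero, define
$$u_*(t+1)=(1-\epsilon\mu-\epsilon\pi_*)u_*(t)+\epsilon\sum_{\tau\text{ high}}\pi_\tau\big(g+(Q_\tau-I)v_t\big)$$
and, for each low $\tau$,
$$u_\tau(t+1)=(1-\epsilon\mu-\epsilon\pi_*-\epsilon\pi_\tau)u_\tau(t)+\epsilon\pi_\tau\big(u_\tau(t)+Q_\tau v_t\big).$$
By induction, $v_t=g-u_*(t)-\sum_{\tau\text{ low}}u_\tau(t)$, and $u_\tau(t)$ lies in the range of $Q_\tau$. The vector $u_*(t)$ is a convex combination of zero and earlier values of
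$$g+(Q_\tau-I)v,\qquad\tau\text{ high}.\tag{7}$$
Similarly, $u_\tau(t)$ is a convex combination of zero and earlier values of
$$Q_\tau(g-u_*)+(I-Q_\tau)u_\tau-\sum_{\tau'\ne\tau,\ \tau'\text{ low}}Q_\tau u_{\tau'}.\tag{8}$$
By (6)–(8), the largest norm $U$ of the vectors $u_*,u_\tau$ up to any finite time satisfies $U\le C+Cd^{-c}U$. Thus $U\le C$.

Let $\mathcal W_L$ be the absolutely convex hull of the vectors $Wg$ over words of length at most $L$. This set does not depend on the weights. Suppose that, at all times, $u_*$ is within distance $\omega$ of $C_L\mathcal W_L$, and each $u_\tau$ is within distance $\omega$ of $C_LQ_\tau\mathcal W_L$. This is true for $L=0$ with $\omega=C$.

Then $v_t$ is within $C\omega$ of a constant multiple of $\mathcal W_{L+1}$. By (7) and convexity, $u_*$ is within $Cd^{-c}\omega$ of a constant multiple of $\mathcal W_{L+2}$. Insert this improved approximation of $u_*$, and the old approximations of the $u_{\tau'}$, into (8). The error in $u_{\tau'}$ lies in the range of $Q_{\tau'}$, so (6) applies to it. Hence $u_\tau$ is within $Cd^{-c}\omega$ of a constant multiple of $Q_\tau\mathcal W_{L+2}$.

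We have replaced $(L,\omega)$ by $(L+2,Cd^{-c}\omega)$. After a bounded number of rounds, every $v_t$ is within $1/N$ of $C\mathcal W_L$, with $C$ and $L$ independent of the weights and of $t$. It remains to apply Lemma C.2 to the boundedly many words of length at most $L$, and to take a union bound over $A$ and $B$. ∎

## D Proof of Theorem 3.3

### D.1 One boosting step

Let $R$ be a constant such that $\|y\|\le R$ with probability tending to one. Write (1) as
$$r_{t+1}=(1-\epsilon\mu)(r_t-\epsilon'\Pi_{\nu_t}r_t)+\epsilon\mu y,\qquad\epsilon'=\frac\epsilon{1-\epsilon\mu}\le1.$$
We have $\|r-\epsilon'\Pi_\nu r\|^2\le\|r\|^2-\epsilon'D(\nu,r)$. By convexity,
$$\|r_{t+1}\|^2\le(1-\epsilon\mu)\|r_t\|^2+\epsilon\mu R^2-\epsilon D(\nu_t,r_t),\tag{9}$$
$$\|r_{t+1}\|\le(1-\epsilon\mu)\|r_t\|+\epsilon\mu R-\frac{\epsilon D(\nu_t,r_t)}{2\|r_t\|},\tag{10}$$
with $0/0=0$. Iterating (9) gives
$$\|r_t\|\le R,\qquad\sum_{t<T}w_tD(\nu_t,r_t)\le R^2.\tag{11}$$

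**Lemma D.1.** *Suppose that $|\langle\chi_A,\chi_B\rangle|\le\gamma=o(1)$ for all $A\ne B$. Let $\|r\|\le R$, $\rho(A)=\langle\chi_A,r\rangle$ and $P\subset\nu$. Then:*

*(a) $\sum_{A\subset\nu}\chi_A\langle\chi_A,\cdot\rangle$ lies between $(1-C\gamma)\Pi_\nu$ and $(1+C\gamma)\Pi_\nu$;*

*(b) the tree with structure $\nu$ fitted to $r$ has coefficients $\rho(A)+O(\gamma)$ for $A\subset\nu$, and their squares sum to at most $2D(\nu,r)$;*

*(c) $D(\nu,r)-D(P,r)=(1+O(\gamma))\sum_{A\subset\nu,\,A\not\subset P}(\rho(A)+O(\gamma))^2$.*

*Proof.* The Gram matrix $G_\nu$ of $\{\chi_A\}_{A\subset\nu}$ is $I+O(\gamma)$. In particular, no leaf is empty. The operator in (a) has the same range as $\Pi_\nu$ and the same nonzero eigenvalues as $G_\nu$. The coefficient vector in (b) is $G_\nu^{-1}(\rho(A))_{A\subset\nu}$. For (c), the difference equals $\|\Pi_\nu(r-\Pi_Pr)\|^2$. Apply (a), noting that $\langle\chi_A,r-\Pi_Pr\rangle$ is zero for $A\subset P$ and is $\rho(A)+O(\gamma)$ otherwise. ∎

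### D.2 Comparison of the kernels

Here and in Appendices E, F, G and I, we condition on data for which $\|y\|\le R$ and the bounds of Appendix C hold. Lemma C.3 at $t=0$ gives the hypothesis of Lemma D.1.

Put $\Delta_t=r_t-v_t[y]$, and let $T_*$ be the first time at which $\|\Delta_t\|>\zeta$. An iteration $t<T_*$ is called *good*. Set $\delta=\min\{\beta,1\}d^{-\eta/3}$. Assumption 3.1 gives
$$\gamma+\zeta^2/\beta=o(\delta),\qquad\epsilon=o(\delta^2),\qquad\delta=o(\zeta).$$

The weights of Definition 3.2 are constant on types and sum to $2^m$, so Lemma C.3 applies to them. Taking the product of (2) with $\chi_S$, for $g=\chi_S$, gives (4): the omitted terms sum to at most $\epsilon2^m\gamma^2$. Also, $|\sigma_t(S)|\le\|v_t[\chi_S]\|\le1$. By linearity in $g$,
$$\langle\chi_A,v_t[y]\rangle=a_A\sigma_t(A)+O(\gamma).\tag{12}$$
So the last bound in (3) holds at good iterations.

At such iterations, Lemma D.1(c) gives $|D(\nu,r_t)-D(\nu\cap[s],r_t)|\le C\zeta^2$ for every $\nu$. Hence $p_t/\bar p_t=1+O(\zeta^2/\beta)$. Together with Lemma D.1(a), this gives
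$$(1-\delta)\bar K_t\preceq K_t\preceq(1+\delta)\bar K_t.\tag{13}$$
It remains to show that $T_*>T$ with probability tending to one.

### D.3 All iterations are good

Fix a good $t$ and drop it from the notation. We have $\Delta_{t+1}=(1-\epsilon\mu)\Delta-\epsilon Y$, where
$$Y=\bar K\Delta+(\Pi_\nu-\bar K)r.$$
Put $\Phi_t=\|\Delta_t\|^2+\delta^2(\|r_t\|^2-R^2)$. By (9), $\Phi_{t+1}\le(1-\epsilon\mu)\Phi_t+\epsilon X$, where
$$X=-2(1-\epsilon\mu)\langle\Delta,Y\rangle+\epsilon\|Y\|^2-\delta^2\|\Pi_\nu r\|^2.$$

Let $V_1=\langle\Delta,\bar K\Delta\rangle$ and $V_2=\langle r,\bar Kr\rangle$. By (13),
$$\mathbb E_t\langle\Delta,Y\rangle\ge V_1-\delta\sqrt{V_1V_2}\ge\tfrac14V_1-\tfrac13\delta^2V_2,$$
$$\mathbb E_t\|Y\|^2\le C(V_1+V_2),\qquad\mathbb E_t\|\Pi_\nu r\|^2\ge(1-\delta)V_2.$$
Since $\epsilon=o(\delta^2)$, these give $\mathbb E_tX\le-\frac14(V_1+\delta^2V_2)$.

Next, $|X|\le C$. Using $\langle\Delta,\Pi_\nu r\rangle^2\le R^2\langle\Delta,\Pi_\nu\Delta\rangle$ and $\langle\Delta,\bar Kr\rangle^2\le V_1V_2$, we get $\mathbb E_t\langle\Delta,Y\rangle^2\le CV_1$. Therefore $\mathbb E_tX^2\le C(V_1+\delta^2V_2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives $\mathbb E_te^{cX}\le1$ for a small constant $c$.

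Let $E_t=\mathbb E[\mathbb 1_{\{T_*\ge t\}}e^{c\Phi_t/\epsilon}]$. By Jensen's inequality, $E_{t+1}\le E_t^{1-\epsilon\mu}$. Since $E_0\le1$, we have $E_t\le1$ for all $t$. Thus
$$\mathbb P(T_*=t)\le\exp\big(-c(\zeta^2-\delta^2R^2)/\epsilon\big)\le\exp(-c'd^{\eta/2}).$$
A union bound over $t\le T$ completes the proof. ∎

## E Distribution of trees

*Proof of Lemma 3.4.* We prove the claim at every good iteration. By Lemma D.1(a) and (3), for $P\subset[s]$,
$$D(P,r_t)=\sum_{A\in\mathcal S,\,A\subset P}\rho_t(A)^2+O(\gamma+\zeta^2),$$
and the error is $o(\beta)$. Suppose that the relevant features chosen so far under $\bar p_t$ form the set $P$. Then each of the $\asymp d$ remaining irrelevant features has relative weight $1$. A relevant feature $j\notin P$ has relative weight $(1+o(1))e^{Z(P,j)}$, where
$$Z(P,j)=\sum_{A\in\mathcal S:\ j\in A\subset P\cup\{j\}}z_t(A).$$
So $j$ is selected with probability at most $C\min\{1,e^{Z(P,j)}/d\}$. Summing over the boundedly many orders and positions of the relevant features proves the upper bound.

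For the lower bound, fix a route containing $S$. Until all its features have been selected, prescribe the splits as follows.

- If $\max_je^{Z(P,j)}\ge d$, select a maximizer. This has probability at least $c$.
- Otherwise, select the first feature $j$ of the route that is not in $P$. This has probability at least $ce^{Z(P,j)}/d$.

In the second case, $P$ contains all predecessors of $j$, and $Z(P,j)$ is increasing in $P$. So the probability is at least a constant times the factor of $j$ in the weight of the route. Only relevant features are selected, so at most $s\le m$ splits are used. ∎

Call $A\in\mathcal S$ *active* at time $t$ if $z_t(A)\ge1$.

**Lemma E.1.** *At every good iteration:*

*(a) if $A\in\mathcal S$, $z_t(A)\ge\log d$ and $A'\subset[s]$, then $q_t(A)\ge c\,d^{-(|A\setminus A'|-1)_+}q_t(A')$;*

*(b) for every $S\in\mathcal S$ and integer $h\ge0$,*
$$q_t(S)\le Cd^{-\bar\kappa_h(S)}+Cd^{-h-1}\sum_{A\text{ active}}q_t(A).$$

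*Proof.* (a) Take a heaviest route containing $A'$ and append the missing features of $A$. Each new factor is at least $1/d$, and the last one equals $1$.

(b) Take a heaviest route $(j_1,\dots,j_l)$ containing $S$. Call $j_i$ *assisted* if there is an active set $A$ with $j_i\in A\subset\{j_1,\dots,j_i\}$, and call such a set a *witness*. Each unassisted feature contributes a factor at most $C/d$. If no feature is assisted, the weight is at most $Cd^{-|S|}$, and we are done.

Otherwise, let $U_1$ be the union of all witnesses of the first assisted feature. Obtain $U_p$ from $U_{p-1}$ by adding a witness of the $p$-th assisted feature, and let $U_n$ be the last of these sets. Each of $U_1$ and $U_p\setminus U_{p-1}$ contains exactly one assisted feature, and $S\setminus U_n$ contains none. So the ladder $U_1,\dots,U_n,S$ has climbing cost $\ell$ at most the number of unassisted features outside $U_1$. The weight of the route is therefore at most $Cd^{-\ell}F$, where $F$ is the product of the factors of the features in $U_1$.

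If $\ell\le h$, we use $F\le Cd^{-(|U_1|-1)}$ and obtain the first term.

If $\ell\ge h+1$, restrict the route to $U_1$. Its last feature keeps all its witnesses, and every other factor is at least $1/d$. So the restricted route has weight at least $cF$. It contains an active set $A$, and Lemma 3.4 gives $F\le Cq_t(A)$. This yields the second term. ∎

## F Proof of Theorem 4.3

Divide the iterations into consecutive blocks of size $n=\lceil H/\epsilon\rceil$, with a possibly shorter last block. Each has duration at most $2H$.

**Step 1: trees rarely contain $S$.** We show that there is a deterministic $\omega=o(1)$ such that every block $I$ satisfies
$$\sum_{t\in I,\ t<T_*}\epsilon q_t(S)\le\omega.\tag{14}$$

In case (b), $z_t(A)\le R^2/\beta=o(\log d)$. So $q_t(S)\le d^{-|S|+o(1)}$, which gives (14).

In case (a), equation (4) gives, for $A\in\mathcal S$,
$$\epsilon q_t(A)|\sigma_t(A)|\le|\sigma_t(A)|-|\sigma_{t+1}(A)|+\epsilon(\mu+C\gamma^2).$$
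The sum of the right-hand side over a block is at most $1+2H(\mu+C\gamma^2)\le Cd^{\eta/5}$. If $A$ is active at a good iteration, then $|\sigma_t(A)|\ge c\sqrt\beta$ by (3). By Lemma E.1(b), the left-hand side of (14) is thus at most
$$CHd^{-\bar\kappa_h(S)}+Cd^{-h-1+\eta/5}\beta^{-1/2}=o(1).$$

**Step 2: only boundedly many blocks matter.** By Lemma D.1(b), $|c_t(S)|\le2\|r_t\|\mathbb 1_{\{S\subset\nu_t\}}$. Hence
$$\mathbb E\big[|\theta_T(S)|\mathbb 1_{\{T_*>T\}}\big]\le C\,\mathbb E\sum_{t<\min\{T,T_*\}}w_tq_t(S)\|r_t\|.\tag{15}$$
If $H=\epsilon T$, there is only one block. If $H=1/\mu$, the weights $w_t/\epsilon$ decay geometrically from block to block, going back in time. In both cases, (15) is at most $C\omega$.

It remains to consider $H=N$. Then $\lambda\le1$, and the hypotheses imply $\alpha<m$. So the type $\tau_0$ consisting of the sets of $m$ irrelevant features is high. We claim that, at good iterations,
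$$\mathbb E_tD(\nu_t,r_t)\ge c\|r_t\|^2/N.\tag{16}$$

If $\bar p_t\{\nu\cap[s]=\emptyset\}\ge1/2$, then $\bar K_t\succeq Q_{\tau_0}/(2N)\succeq I/(4N)$, and (16) follows from (13). Suppose instead that this probability is below $1/2$. A feature $j$ with $D(\{j\},r_t)\le\beta$ is the first relevant split with probability $O(1/d)$. So, with $\bar p_t$-probability at least $1/3$, the tree contains a feature with $D(\{j\},r_t)>\beta$. Then $\mathbb E_tD(\nu_t,r_t)\ge\beta/4$, and (16) holds because $\beta\ge1/N$ and $\|r_t\|\le R$.

By (10) and (16),
$$\mathbb E\big[\|r_t\|\mathbb 1_{\{t<T_*\}}\big]\le Re^{-c\epsilon t/N}+C\lambda.$$
Number the blocks $0,\dots,L$. Within block $i$, inequality (10) gives $\|r_t\|\le\|r_{in}\|+2\lambda R$, and we have $w_t\le\epsilon e^{-\lambda(L-i-1)_+}$. By (14), the right-hand side of (15) is at most
$$C\omega\sum_{i=0}^Le^{-\lambda(L-i-1)_+}\big(e^{-ci}+\lambda\big)\le C\omega.$$
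Markov's inequality and Theorem 3.3 finish the proof. ∎

## G Proof of Theorem 4.4

### G.1 The test error is described by the scalar recursions

We first show that, in probability,
$$\sum_A\big(\theta_T(A)-a_A(1-\sigma_T(A))\big)^2\to0.\tag{17}$$

Fix a high type $\tau$. For a vector $b$ indexed by $\tau$, define the Hilbert norm
$$|b|_*^2=|b|^2+\Big\|\sum_{A\in\tau}b(A)\chi_A\Big\|^2.$$
By Lemma C.1, $|b|_*^2\le3(M_\tau/N)|b|^2$.

Let $b_t$ be the restriction of $c_t$ to $\tau$ if $t$ is good, and zero otherwise. It has at most $2^m$ nonzero entries, so $|b_t|_*^2\le CD(\nu_t,r_t)$. At a good iteration, each $A\in\tau$ lies in $\nu_t$ with probability at most $2q_t(A)\le C/M_\tau$. Applying the Cauchy–Schwarz inequality to each entry gives
$$|\mathbb E_tb_t|^2\le\frac C{M_\tau}\mathbb E_tD(\nu_t,r_t),\qquad\text{so}\qquad|\mathbb E_tb_t|_*^2\le\frac CN\mathbb E_tD(\nu_t,r_t).$$
Split $\sum_tw_tb_t$ into the sum of conditional means and a martingale. Since $\sum_tw_t\le1/\mu$ and $w_t\le\epsilon$, the bound (11) gives
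$$\mathbb E\Big|\sum_tw_tb_t\Big|_*^2\le C\Big(\frac1{N\mu}+\epsilon\Big)=C\Big(\frac1\lambda+\epsilon\Big)\to0.$$
Thus the high part $f_T^{\rm high}$ of the model vanishes both in $L_2$ and on the training set.

Now restrict all coefficient vectors to the low sets. By the definition of the residuals,
$$\rho_T=G(a-\theta_T)+\big(\langle\chi_A,\xi-f_T^{\rm high}\rangle\big)_A.$$
There are $M=O(d^{\lfloor\alpha\rfloor})$ low sets, and $M\gamma^2\to0$. Since $\|G\|\le2$, the last vector has Euclidean norm $o(1)$. By (12),
$$\big|\rho_T-(a_A\sigma_T(A))_A\big|\le C\sqrt M\gamma+2\|\Delta_T\|=o(1).$$
As $\|G-I\|\to0$, this proves (17). In particular, the coefficients outside $\mathcal S$ vanish in $\ell_2$.

### G.2 Climbing a ladder

It remains to show that $\sigma_T(S)\to0$ on the event $T_*>T$. Since $\lambda\ge d^\eta$, we have $\gamma^2=o(\mu)$, and (4) becomes
$$\sigma_{t+1}(A)=\big(1-\epsilon\mu-\epsilon q_t(A)\big)\sigma_t(A)+(1+o(1))\epsilon\mu.\tag{18}$$
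In particular, $\sigma_t(A)\ge0$.

For $L\ge1$, say that $A$ is *$L$-covered* if $\sum_{t\in I}\epsilon q_t(A)\ge1$ for every block $I\subset[0,T)$ of duration at least $L$. If $S$ is $L$-covered, unrolling (18) gives
$$\sigma_T(S)\le e^{1-\epsilon T/(2L)}+C\mu L.$$
Since $\epsilon T\ge1/\mu$, it suffices to cover $S$ with $L=o(1/\mu)$. By Lemma 3.4, $q_t(S)\ge cd^{-|S|}$, which settles case (b).

For case (a), put $\vartheta=\sqrt{\beta\log d}=o(1)$. We claim that if $A'\subset[s]$ is $L'$-covered and $A\in\mathcal S$, then $A$ is $L$-covered with
$$L=C\big(\vartheta/\mu+d^{(|A\setminus A'|-1)_+}L'\big).\tag{19}$$

Suppose that a block $I$ of duration at least $L$ has $\sum_{t\in I}\epsilon q_t(A)<1$. Let $\ell=C_1\vartheta/\mu$, so that $\epsilon\le\ell\le1/\mu$. Take any $t\in I$ at least $\lceil\ell/\epsilon\rceil$ iterations after the start of $I$, and unroll (18) over the preceding $\lceil\ell/\epsilon\rceil$ iterations. The product of the factors $1-\epsilon\mu-\epsilon q_{t'}(A)$ is at least $e^{-6}$, so $\sigma_t(A)\ge cC_1\vartheta$.

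For a large constant $C_1$, the bound (3) then gives $z_t(A)\ge\log d$. By Lemma E.1(a),
$$\sum_{t\in I}\epsilon q_t(A)\ge c\,d^{-(|A\setminus A'|-1)_+}\Big\lfloor\frac{L-2\ell}{2L'}\Big\rfloor.$$
This is at least $1$ if the constant in (19) is large, which is a contradiction.

The empty set is $1$-covered. Applying (19) along a ladder that attains $\kappa_h(S)$ shows that $S$ is $L$-covered with
$$L\le C\big(d^{\kappa_h(S)}+d^h\vartheta/\mu\big)=o(1/\mu).\qquad∎$$

## H Proof of Theorem 4.6

In this section, put $\gamma=C\sqrt{(\log d)/N}$. By sub-Gaussian tail bounds, with probability tending to one we have $\|y\|\le R$, $|\langle\chi_A,\xi\rangle|\le\gamma$, and $|\langle\chi_A,\chi_B\rangle|\le\gamma$ for all $A\ne B$. We condition on this event, so that (11) and Lemma D.1 apply. In both parts of the theorem, $\gamma T\to0$ and $\gamma^2=O(\beta)$.

Define $\tilde\sigma_0(A)=1$ and
$$\tilde\sigma_{t+1}(A)=\big(1-\epsilon\mu-\epsilon\mathbb 1_{\{A\subset\nu_t\}}\big)\tilde\sigma_t(A)+\epsilon\mu.$$
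By induction, $\mu/(1+\mu)\le\tilde\sigma_t(A)\le1$. Let $e_t(A)=\theta_t(A)-a_A(1-\tilde\sigma_t(A))$.

As long as $\sum_A|\theta_t(A)|\le\sum_A|a_A|+1$, we have $\rho_t(A)=a_A-\theta_t(A)+O(\gamma)$. Lemma D.1(b) then gives
$$e_{t+1}(A)=\big(1-\epsilon\mu-\epsilon\mathbb 1_{\{A\subset\nu_t\}}\big)e_t(A)+\epsilon\mathbb 1_{\{A\subset\nu_t\}}O(\gamma).$$
So $|e_{t+1}(A)|\le C\gamma$, with $C$ independent of $t$, and at most $2^mT$ of these numbers are nonzero. Since $\gamma T\to0$, the bound on $\sum_A|\theta_t(A)|$ persists. Hence, for all $t\le T$,
$$\rho_t(A)=a_A\tilde\sigma_t(A)+O(\gamma).\tag{20}$$

By Lemma D.1(c), adding a feature that is not forced increases the score by a nonnegative amount $O(\gamma^2)=O(\beta)$. So any given unforced feature is selected with probability at most $C/d$. A tree containing $S$ selects at least $\kappa(S)$ relevant features that were not forced when selected, because these features form a seed set for $S$. Therefore $\mathbb P(S\subset\nu_t)\le Cd^{-\kappa(S)}$, and a union bound proves (b).

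In part (a), we have $\gamma=o(\mu)$. By (20) and Lemma D.1(c), each forced feature increases the score by at least $c\mu^2\ge\beta\log d$. If a forced feature exists, one is therefore selected with probability at least $c$. If none exists, each feature is selected with probability at least $c/d$.

Fix a smallest seed set for $S$. Consider the event that the tree takes a forced feature whenever one exists, and an unused seed feature otherwise. This reaches $S$ within $s\le m$ splits. So $S\subset\nu_t$ with conditional probability at least $cd^{-\kappa}$, and
$$\mathbb E\tilde\sigma_T(S)\le\exp(-c\epsilon Td^{-\kappa})+C\mu d^\kappa\to0.$$
Finally, $\|f_T-f^\star\|_{L_2}^2\le C\sum_{S\in\mathcal S}\tilde\sigma_T(S)^2+CT\gamma^2\to0$ in probability. ∎

## I Proof of Proposition 5.1

By passing to subsequences, we may treat $\beta\ge1/d$ and $\beta<1/d$ separately. The first case follows from Theorem 4.3(a) with $h=0$. Let $\beta<1/d$. It suffices to prove (14) for $S=[k]$, since Step 2 of Appendix F then applies. We consider only good iterations.

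Let $t_0$ be the first time with $(1-\epsilon)^{t_0}\le\sqrt\beta\log d$, so that $\epsilon t_0=O(\log d)$. We claim that
$$\sigma_t([j])=(1+o(1))(1-\epsilon)^t\qquad\text{for }j\le k-2,\ t\le t_0.$$
While this holds up to a factor of two, (3) gives $z_t([j])\ge c\log^2d$. By the selection weights computed in Appendix E, a tree drawn from $\bar p_t$ then starts with $1,\dots,k-2$ with probability $1-O(1/d)$. Thus $q_t([j])=1-O(1/d)$. In (4), this produces an accumulated relative error $O((\log d)/d)$ and an additive error $O(\gamma^2\log d)=o(\sqrt\beta)$. The claim follows by induction.

Fix $A=[j]$ with $j\le k-2$, and write $v_t=v_t[\chi_A]$. By (2) and Lemma C.3, $v_{t_0}$ differs from a multiple of $\chi_A$ by a vector of norm $O(\gamma\log d)=o(\sqrt\beta)$. So $\|v_{t_0}\|\le2\sqrt\beta\log d$. Since $\mu=0$,
$$\|v_{t+1}\|^2\le\|v_t\|^2-\epsilon\langle v_t,\bar K_tv_t\rangle\le\|v_t\|^2-\epsilon q_t(A)\sigma_t(A)^2.$$
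When $A$ is active, $\sigma_t(A)^2\ge c\beta$. Hence
$$\sum_{t<T_*}\epsilon q_t(A)\mathbb 1_{\{A\text{ active}\}}\le\epsilon t_0+C\log^2d\le C\log^2d.$$
This bound also holds if $T_*\le t_0$, since only the first term is then needed.

Apply Lemma E.1(b) with $h=0$ and $S=[k]$, and absorb the term $Cd^{-1}q_t([k])$ into the left-hand side. The sum in (14) is then at most
$$CNd^{-(k-1)}+Cd^{-1}\log^2d=o(1).\qquad∎$$
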